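\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\hH}{\widehat H}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{The exact effect of round-off error on the local Whittle estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local Whittle (LW) estimator of the Hurst exponent $H$ when a Gaussian long memory process is observed through a function of Hermite rank one, such as rounding or the sign. With $n$ observations and $m$ frequencies, the existing theory bounds the error due to the transformation by $(m/n)^r$, for an explicit $r$. We prove that its leading term is a deterministic negative bias of order $(m/n)^{2r}$, with a logarithm in one boundary case, and we compute the constant. This yields a necessary and sufficient bandwidth condition for the usual normal limit. The transformation only needs a finite variance, and the customary smoothness condition on the transfer function is removed. Under a finite fourth moment we also expand the centered estimator at every bandwidth $m=o(n)$. For rounded data it is always asymptotically normal if $H<3/4$, whereas for $H>3/4$ it has a Rosenblatt limit beyond a second, explicit, threshold.
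\end{abstract}

\section{Introduction}

``It is unclear whether similar instability issues occur in the semiparametric extensions of the Whittle estimator'' (Bai and Taqqu (2018), Section 3.3). The instability in question was found by Giraitis and Taqqu (1999): a slight nonlinear distortion of a Gaussian long memory series can destroy the $\sqrt n$ rate of the parametric Whittle estimator. Such distortions are hard to avoid. Prices are quoted in ticks, instruments have finite resolution, and sometimes only a sign is recorded. One would therefore like to know exactly what they do to the most widely used semiparametric method, the local Whittle (LW) estimator.

The closest results are due to Dalla, Giraitis and Hidalgo (2006) and to La Spada and Lillo (2011), hereafter DGH and LL. Consider a transformation of Hermite rank one whose next nonzero Hermite coefficient has order $q$, and put
\[
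r=\min\{H-1/2,\ (q-1)(1-H)\}.
\]
For the moment we leave aside the case in which the two numbers coincide, as well as the bias of the latent process itself. Theorem 1 of LL, which builds on Theorem 4 of DGH, bounds the estimation error by $O_P(m^{-1/2}+(m/n)^r)$. It gives asymptotic normality for $m=o(n^{2r/(2r+1)})$. The simulations of LL show a negative bias, which they explain heuristically. We know of no sharper result for this class of processes.

In this paper we replace the bound by an asymptotic expansion. The correct exponent is $2r$, the corresponding term is deterministic and strictly negative, and the usual normal limit holds \emph{if and only if} $m=o(n^{4r/(4r+1)})$. For rounded fractional Gaussian noise with $H=0.7$, the admissible bandwidths grow from $o(n^{2/7})$ to $o(n^{4/9})$. The rate of convergence improves from $n^{-1/7}$ to $n^{-2/9}$, and no bandwidth sequence does better. Our hypotheses are weaker than those of LL. In particular we dispense with their Assumption 3 on the transfer function, whose removal they left open.

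We then look at the fluctuations that lie beneath the bias. We obtain an expansion that holds at all bandwidths and for all rank one transformations with four moments, continuous or not. It answers the question of Bai and Taqqu. The loss of rate does occur for the LW estimator, but only at bandwidths where the bias is already dominant. There, Hermite laws of every order can appear as limits.

Section~\ref{s:lm} describes the latent process and Section~\ref{s:disc} the observed one. Section~\ref{s:est} contains the main results and Section~\ref{s:conc} discusses them. All proofs are in the appendices.

\section{Long memory processes}\label{s:lm}

Let $\{X_t\}$ be a stationary Gaussian process with mean zero, unit variance, autocorrelation $\rho$ and spectral density $\phi$. Let $H\in(1/2,1)$ and write $\alpha=2-2H\in(0,1)$.

\begin{definition}
A sequence $u$ belongs to $\V_s$, $s>0$, if there is a constant $A$ such that
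\[
|u(k)|+k\,|u(k+1)-u(k)|\le Ak^{-s}\qquad\text{for all }k\ge1.
\]
\end{definition}

\begin{assumption}\label{a:1}
$\rho\in\V_\alpha$, and $\rho(k)\sim b_0k^{-\alpha}$ as $k\to\infty$ for some $b_0>0$.
\end{assumption}

Assumption~\ref{a:1} is in force throughout. LL suppose that $\rho(k)=k^{-\alpha}L(k)$, where $L(k)=\sum_i b_ik^{-\beta_i}$, $0=\beta_0<\beta_1<\cdots$, converges absolutely for $k\ge k_0$. Then $|xL'(x)|\le\sum_i|b_i|k_0^{-\beta_i}$ for $x\ge2k_0$, so their processes satisfy Assumption~\ref{a:1}.

For integers $j\ge1$ with $j\alpha<1$ we set
\[
\lambda_j=\pi^{-1}b_0^j\,\Gamma(1-j\alpha)\sin(\pi j\alpha/2),\qquad \phi_*(\omega)=\lambda_1|\omega|^{\alpha-1}.
\]
We shall see that $\phi\sim\phi_*$ at the origin. The next condition serves only to bound the bias that would be present without any transformation.

\begin{assumption}\label{a:2}
$\phi(\omega)=\phi_*(\omega)(1+O(\omega^\beta))$ as $\omega\to0^+$, for some $\beta>0$.
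\end{assumption}

This is weaker than the expansion that LL derive from their Assumptions 1 and 2. Fractional Gaussian noise (fGn) and the fARIMA$(0,d,0)$ process satisfy both of our assumptions, with $\beta=2$.

\section{The discretized process}\label{s:disc}

We observe $Y_t=g(X_t)$, where $\E g(X_0)^2<\infty$. The \emph{discretized process} is obtained when $g(x)$ is the multiple of $\delta>0$ nearest to $x$, and as in LL we then write $\chi=\delta^{-2}$. The \emph{sign process} corresponds to $g(x)=\mathrm{sign}(x)$.

\subsection{Hermite expansion and autocovariance}

Let $\He_j$ be the monic Hermite polynomials and let $G(\mu)=\E g(X_0+\mu)$. Put $c_j=\E[g(X_0)\He_j(X_0)]=G^{(j)}(0)$. Then
\[
Y_t=c_0+c_1X_t+Z_t,\qquad Z_t=\sum_{j\ge q}\frac{c_j}{j!}\He_j(X_t),\qquad \E Z_0Z_k=\sum_{j\ge q}\frac{c_j^2}{j!}\rho(k)^j,
\]
where $q$ is the smallest $j\ge2$ with $c_j\neq0$. Unless stated otherwise, $g$ has Hermite rank one ($c_1\ne0$) and is not affine ($q<\infty$).

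\begin{proposition}\label{p:round}
For the discretized process the even coefficients vanish, $c_1>0$, and
\[
\frac{c_3}{c_1}=8\pi^2\chi\sum_{p\ge1}\frac{y^{2p-1}}{(1-y^{2p-1})^2}>0,\qquad y=e^{-2\pi^2\chi}.
\]
For the sign process the even coefficients vanish and $c_1=-c_3=\sqrt{2/\pi}$. Thus $q=3$ for the sign and for every grid size.
\end{proposition}

\subsection{Spectral density}

Let $\phi_Z$ and $\phi_Y=c_1^2\phi+\phi_Z$ be the spectral densities of $Z$ and $Y$.

\begin{proposition}\label{p:spec}
As $\omega\to0^+$, we have $\phi(\omega)\sim\phi_*(\omega)$ and
\[
\phi_Z(\omega)\sim
\begin{cases}
(c_q^2/q!)\,\lambda_q\,\omega^{q\alpha-1}&\text{if }q\alpha<1,\\
(c_q^2/q!)\,\pi^{-1}b_0^q\log(1/\omega)&\text{if }q\alpha=1,\\
\phi_Z(0)\in(0,\infty)&\text{if }q\alpha>1.
\end{cases}
\]
\end{proposition}

Hence the noise-to-signal ratio $\phi_Z/(c_1^2\phi)$ has exact order $\omega^\theta$, multiplied by $\log(1/\omega)$ if $q\alpha=1$, where
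\[
\theta=\min\{1-\alpha,\ (q-1)\alpha\}=2r.
\]

\section{Estimation of the Hurst exponent}\label{s:est}

\subsection{Local Whittle estimator}

The bandwidth $m=m(n)$ is any deterministic sequence with $m\to\infty$ and $N=n/m\to\infty$. Let
\[
\omega_j=\frac{2\pi j}n,\qquad \nu_j=\log j-\frac1m\sum_{i=1}^m\log i,\qquad I_Y(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^nY_te^{it\omega}\Big|^2 .
\]
The LW estimator $\hH^Y$ of K\"unsch (1987) is the minimizer over $h\in[0,1]$ of
\begin{equation}\label{e:crit}
\sum_{j=1}^me^{(2h-1)\nu_j}I_Y(\omega_j),
\end{equation}
which is an increasing function of the usual criterion. We write $\hH^X$ for the estimator computed from the latent series.

Robinson (1995) proved the limit $N(0,1/4)$ for linear processes, and Shao and Wu (2007) did so for fractionally integrated nonlinear short memory processes. Arteche (2004) and Hurvich, Moulines and Soulier (2005) allowed an additive noise that is independent of the signal or white. The noise $Z$ is neither. DGH and LL bound the cross-periodogram of $X$ and $Z$ by the Cauchy--Schwarz inequality, which produces the square root of the noise-to-signal ratio. We show that this cross term is negligible at every bandwidth. What remains is
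\[
B_n=\frac{\theta}{2(1+\theta)^2}\,\frac{\phi_Z(\omega_m)}{c_1^2\,\phi(\omega_m)}.
\]
By Proposition~\ref{p:spec}, $B_n$ is positive for large $n$. Its exact order is $N^{-\theta}$ if $q\alpha\ne1$, and $N^{-\theta}\log N$ if $q\alpha=1$.

\begin{theorem}\label{t:1}
Let Assumption~\ref{a:1} hold, and let $g$ be a non-affine function of Hermite rank one with $\E g(X_0)^2<\infty$.
\begin{itemize}
\item[(i)] $\hH^Y$ is consistent, and
\[
\hH^Y-\hH^X=-B_n+o_P\big(B_n+m^{-1/2}\big).
\]
\item[(ii)] If Assumption~\ref{a:2} holds, there are variables $\xi_n\dto N(0,1)$ such that
\[
\hH^Y-H=\frac{\xi_n}{2\sqrt m}-B_n(1+o_P(1))+O\big(N^{-\beta}\big).
\]
\item[(iii)] Suppose in addition that $\beta>\theta$ or that $m=o(n^{2\beta/(2\beta+1)})$. If $\sqrt mB_n\to x<\infty$, then $\sqrt m(\hH^Y-H)\dto N(-x,1/4)$. If $\sqrt mB_n\to\infty$, then $(\hH^Y-H)/B_n\to-1$ in probability. In particular,
\begin{equation}\label{e:clt}
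\sqrt m\,(\hH^Y-H)\dto N(0,1/4)
\end{equation}
if and only if $m=o(m_1)$, where $m_1=n^{2\theta/(2\theta+1)}$ for $q\alpha\ne1$ and $m_1=(n^\theta/\log n)^{2/(2\theta+1)}$ for $q\alpha=1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:1}
Let $Y$ be the discretized process or the sign process. Let Assumption~\ref{a:2} hold with $\beta>2/3$, as it does for fGn and fARIMA. Then (\ref{e:clt}) holds if and only if $m=o(m_1)$, where
\[
m_1=\begin{cases}
n^{(4H-2)/(4H-1)}&\text{if }H<5/6,\\
n^{4/7}(\log n)^{-6/7}&\text{if }H=5/6,\\
n^{(8-8H)/(9-8H)}&\text{if }H>5/6.
\end{cases}
\]
The error $\hH^Y-H$ is $O_P(m_1^{-1/2})$ for $m\asymp m_1$, and no bandwidth makes it $o_P(m_1^{-1/2})$.
\end{corollary}

\subsubsection{Comparison with numerical simulations}

Table 1 of LL reports Monte Carlo means of $\hH^X$ and $\hH^Y$ for fGn with $H=0.7$. For $n=2^{14}$ and $m=n^{0.5}$, their differences compare with $B_n$ as follows.
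\begin{center}
\begin{tabular}{lcccc}
\hline
&Sign&$\chi=0.1$&$\chi=0.25$&$\chi=0.5$\\
\hline
$B_n$&0.018&0.037&0.010&0.005\\
Mean of $\hH^X-\hH^Y$ in LL&0.017&0.033&0.011&0.006\\
\hline
\end{tabular}
\end{center}
Since $B_n$ is a first order approximation, it loses accuracy as $m/n$ grows. For the sign process and $m=n^{0.7}$ the two numbers are $0.039$ and $0.032$.

\subsection{Fluctuations at large bandwidths}

To see the random part of the error when $m\gg m_1$, we center at $H_n^Y$, the minimizer of (\ref{e:crit}) with $\phi_Y$ in place of $I_Y$. For a function $f$ let
\[
S(h;f)=\frac1m\sum_{j=1}^m\nu_je^{2(h-H)\nu_j}\frac{f(\omega_j)}{\phi_*(\omega_j)} .
\]
The score $S(h;I_Y)$ is a positive multiple of the derivative of (\ref{e:crit}).

Suppose that $\E g(X_0)^4<\infty$. For integers $a,b,\ell\ge0$ and $k\ne0$ define
\begin{gather}
\gamma_{a,b}(k)=\frac1{a!\,b!}\sum_{j\ge1}\frac{c_{a+j}c_{b+j}}{j!}\rho(k)^j,\qquad \gamma_\ell(k)=\sum_{a+b=\ell}\gamma_{a,b}(k),\label{e:gamma}\\
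\gamma_\ell(0)=\frac{\E[Y_0^2\He_\ell(X_0)]}{\ell!}-\sum_{a+b=\ell}\frac{c_ac_b}{a!\,b!}.\nonumber
\end{gather}
The $\gamma_\ell(k)$ are the coefficients of $\mu^\ell$ in the autocovariance of $g(X_t+\mu)$. Derivatives with respect to such a shift were used by Giraitis and Taqqu (1999) in the parametric problem. Finally, let
\[
\Phi_\ell(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\gamma_\ell(k)\cos k\omega,\qquad
\kappa_{n,\ell}=-\frac{S(H_n^Y;\Phi_\ell)}{2c_1^2},\qquad
M_\ell=\frac1n\sum_{t=1}^n\He_\ell(X_t).
\]
We call two tight sequences asymptotically independent if their joint characteristic function, minus the product of the marginal ones, tends to zero.

\begin{theorem}\label{t:2}
Let Assumption~\ref{a:1} hold, and let $g$ have Hermite rank one with $\E g(X_0)^4<\infty$. Then, for every bandwidth,
\[
\hH^Y-H_n^Y=(1+o_P(1))\Big(\frac{\xi_n}{2\sqrt m}+\sum_{1\le\ell\le1/\alpha}\kappa_{n,\ell}M_\ell\Big),
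\]
where $\xi_n\dto N(0,1)$ is asymptotically independent of $(M_\ell/\|M_\ell\|_2)_{1\le\ell\le1/\alpha}$. Moreover,
\begin{equation}\label{e:cclt}
\sqrt m\,(\hH^Y-H^Y_n)\dto N(0,1/4)
\end{equation}
if and only if $m\sum_{1\le\ell\le1/\alpha}\kappa_{n,\ell}^2\,\E M_\ell^2\to0$.
\end{theorem}

If $\ell\alpha<1$, then $n^{\ell\alpha/2}M_\ell$ converges in law to a nondegenerate Hermite variable $\mathcal R_\ell$ of order $\ell$ (Dobrushin and Major (1979), Taqqu (1979)). It is Gaussian for $\ell=1$ and Rosenblatt for $\ell=2$.

\begin{corollary}\label{c:2}
Let $g$ be as in Theorem~\ref{t:2}, rescaled so that $c_1=1$.
\begin{itemize}
\item[(i)] If $g$ is odd and $H<3/4$, then (\ref{e:cclt}) holds for every bandwidth. If $g$ is odd, $c_3\neq0$ and $H=3/4$, it holds if and only if $\sqrt{\log n}=o(N/\log N)$.
\item[(ii)] Let $H>3/4$, and let $\ell$ and $\eta$ be given by one of the following cases:
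\begin{itemize}
\item[(a)] $\ell=1$ and $\eta=c_2(c_3-c_2^2)\ne0$;
\item[(b)] $\ell=2$, $g$ is odd, and $\eta=c_3^2/2\ne0$;
\item[(c)] $\ell\ge1$, $g=\sum_{j=1}^{\ell+1}\He_j/j!$, $\alpha<1/(2\ell+2)$, $m=o(\sqrt n)$, and $\eta=-1/\ell!$.
\end{itemize}
Put
\[
m_2=n^{(\ell+2)\alpha/(1+2\alpha)},\qquad \kappa=-\frac{\eta\,\alpha\,(2\pi)^\alpha\lambda_2}{2(1+\alpha)^2\lambda_1}.
\]
Then, with $\xi$ standard normal and independent of $\mathcal R_\ell$,
\begin{align*}
\sqrt m\,(\hH^Y-H_n^Y)&\dto\xi/2+\kappa\,x^{\alpha+1/2}\mathcal R_\ell&&\text{if }m/m_2\to x\in[0,\infty),\\
N^\alpha n^{\ell\alpha/2}(\hH^Y-H_n^Y)&\dto\kappa\,\mathcal R_\ell&&\text{if }m/m_2\to\infty.
\end{align*}
\end{itemize}
\end{corollary}

By Proposition~\ref{p:round}, the discretized process and the sign process fall under (i) and (ii)(b). For $H>3/4$ their centered estimator thus passes from the normal to the Rosenblatt law at $m_2=n^{(8-8H)/(5-4H)}$, and $m_1\ll m_2\ll n$. In case (c) we have $m_2=o(\sqrt n)$, so Hermite limits of all orders do occur.

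\section{Discussion and concluding remarks}\label{s:conc}

\subsection{Relation to the literature on measurement error and quadratic forms}

A bias proportional to the noise-to-signal ratio is familiar from models with white or independent measurement error (Deo and Hurvich (2001), Arteche (2004), Hurvich, Moulines and Soulier (2005)). Theorem~\ref{t:1} says that, to first order, $Z$ acts on the LW estimator like an independent noise with the same spectrum, although it is a function of the signal.

Theorem~\ref{t:2} is closer to the work of Giraitis and Taqqu (1999), who took $g$ to be a polynomial. It is also related to Clausel, Roueff, Taqqu and Tudor (2013) and Clausel, Roueff and Taqqu (2015). These authors used chaos expansions to find critical scales and higher order Hermite limits for wavelet scalograms, assuming rapidly decaying Hermite coefficients. For the LW estimator of a rounded series one must handle both a discontinuous $g$ and a sharp frequency cutoff, whose kernel decays only like the reciprocal of the lag. Lemmas~\ref{l:high} and~\ref{l:wick} deal with these two points.

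\subsection{Concluding remarks}

We have determined the bias that a rank one transformation adds to the LW estimator, and the exact range of bandwidths in which the usual confidence intervals are valid. Theorem~\ref{t:2} describes the sampling variability outside that range. It does not by itself give intervals for $H$, because $H_n^Y-H$ depends on the unknown spectrum. We have not examined whether its fourth moment condition is necessary.

\appendix

\section{Proofs for Section~\ref{s:disc}}

Constants $C$ may depend on $\rho$, on $g$ and on fixed integers, but not on $n$ or $m$.

Let $u\in\V_s$ with constant $A$. For $0<|\omega|\le\pi$ and $1\le k_1\le k_2$,
\begin{equation}\label{e:abel}
\Big|\sum_{k=k_1}^{k_2}u(k)e^{ik\omega}\Big|\le\frac{CAk_1^{-s}}{|\omega|},\qquad
\Big|\sum_{k=1}^{k_2}u(k)e^{ik\omega}\Big|\le CA\sum_{1\le k\le\pi/|\omega|}k^{-s}.
\end{equation}
The first bound is summation by parts, and the second follows by splitting at $\pi/|\omega|$. Both apply to finite sequences as well. For even $u$, the series $\F u(\omega)=(2\pi)^{-1}\sum_{k\in\mathbb Z}u(k)\cos k\omega$ therefore converges for $\omega\ne0$, with an integrable majorant. If $u$ is an autocovariance, $\F u$ is its spectral density.

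If moreover $u(k)\sim u_\infty k^{-s}$ with $u_\infty\neq0$, then as $\omega\to0^+$
\begin{equation}\label{e:taub}
\F u(\omega)\sim\frac{u_\infty}\pi\,\Gamma(1-s)\sin\Big(\frac{\pi s}2\Big)\omega^{s-1}\quad(s<1),\qquad \F u(\omega)\sim\frac{u_\infty}\pi\log\frac1\omega\quad(s=1).
\end{equation}
Indeed, the terms $k>T/\omega$ contribute $O(T^{-s}\omega^{s-1})$. For $s<1$ the other terms, multiplied by $\pi\omega^{1-s}$, converge as Riemann sums to $u_\infty\int_0^Tx^{-s}\cos x\,dx$, and we let $T\to\infty$. For $s=1$ we take $T=1$ and replace the cosine by $1$, at a cost $O(1)$.

Since $\rho(k)\to0$, we have $\rho_*=\sup_{k\ne0}|\rho(k)|<1$. Consider a power series with radius of convergence at least one and no term of degree below $j\ge1$. By the mean value theorem, its value at $\rho(k)$ is a sequence in $\V_{j\alpha}$. We use this fact without further comment. It applies to (\ref{e:gamma}), because $|c_j|\le\|Y_0\|_2\sqrt{j!}$.

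\begin{proof}[{\bf Proof of Proposition~\ref{p:round}}]
Both functions are odd almost everywhere. Let $\varphi$ be the standard normal density. For the sign, $G'=2\varphi$. For rounding, Poisson summation and the Jacobi triple product give
\begin{align*}
G'(\mu)&=\delta\sum_{k\in\mathbb Z}\varphi\big((k+\tfrac12)\delta-\mu\big)=\sum_{p\in\mathbb Z}(-1)^py^{p^2}e^{2\pi ip\mu/\delta}\\
&=\prod_{p\ge1}(1-y^{2p})\big(1-2y^{2p-1}\cos(2\pi\mu/\delta)+y^{4p-2}\big).
\end{align*}
So $c_1>0$. Since $c_2=0$, we have $c_3/c_1=(\log G')''(0)$, which is the stated sum.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{p:spec}}]
The autocovariance of $Z$ lies in $\V_{q\alpha}$ and is asymptotic to $(c_q^2/q!)b_0^qk^{-q\alpha}$. The claims for $\phi$ and for $q\alpha\le1$ follow from (\ref{e:taub}). If $q\alpha>1$, then $\phi_Z$ is continuous and is at least $c_q^2/q!$ times the $q$-fold convolution of $\phi$ on the circle. This convolution is bounded away from zero near the origin, because $\phi\ge1$ there.
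\end{proof}

\section{Proofs for Section~\ref{s:est}}

All statements are invariant under affine changes of $Y$. We take $c_0=0$ and, when the rank is one, $c_1=1$.

Fix $\eps=\min(\alpha,1-\alpha)/4$, an integer $K\ge2/\alpha$, and any deterministic sequence $h_n\to H$. Write $S(f)=S(h_n;f)$ and
\[
v_j=\nu_je^{2(h_n-H)\nu_j},\qquad\psi_j=\frac{v_j}{2\pi\phi_*(\omega_j)},\qquad w(k)=\frac1m\sum_{j=1}^m\psi_j\cos k\omega_j .
\]
Then $S(I_Y)=n^{-1}\sum_{s,t=1}^nw(s-t)Y_sY_t$. Since $\nu_j=1+\log(j/m)+o(1)$ uniformly in $j$, we have $m^{-1}\sum v_j^2\to1$ and, for large $n$,
\begin{equation}\label{e:weights}
|v_j|\le C(m/j)^\eps,\qquad|\psi_j|+j|\psi_{j+1}-\psi_j|\le CN^{\alpha-1}(j/m)^{1-\alpha-\eps}.
\end{equation}

Let $S^+$ be defined as $S$, with $|v_j|$ in place of $v_j$, and let $\Lambda_i(x)=\sum_{1\le k\le x}k^{-i\alpha}$ for $i\ge1$. The ratio $\Lambda_i/\Lambda_1$ is nonincreasing, so $\Lambda_i(\pi/\omega_j)\le C(m/j)^{1-\alpha}\Lambda_i(N)$. Thus (\ref{e:abel}) gives
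\begin{equation}\label{e:Sbound}
S^+(|\F u|)\le CN^{\alpha-1}\Lambda_i(N)\qquad\text{for each fixed even }u\in\V_{i\alpha}.
\end{equation}
The same bound holds for the Fej\'er means of $\F u$, hence for expected periodograms. Next, suppose that $f/\phi_*$ is asymptotic to a nonzero multiple of $\omega^\vartheta$ or of $\omega^\vartheta\log(1/\omega)$, with $\vartheta>0$. Dominated convergence of Riemann sums gives
\begin{equation}\label{e:Sasym}
S(f)\sim\frac{f(\omega_m)}{\phi_*(\omega_m)}\int_0^1(1+\log x)x^\vartheta dx=\frac{\vartheta}{(1+\vartheta)^2}\frac{f(\omega_m)}{\phi_*(\omega_m)}.
\end{equation}
Finally, $\E M_\ell^2=\ell!\,n^{-2}\sum_{s,t}\rho(s-t)^\ell$. This has exact order $n^{-\ell\alpha}$ if $\ell\alpha<1$ and $n^{-1}\log n$ if $\ell\alpha=1$, and it is $O(n^{-1})$ otherwise.

We use the product formula, Mehler's formula, Gaussian integration by parts and hypercontractivity, as in Nourdin and Peccati (2012). We denote by $\Pi_\ell$ the projection on the $\ell$th Wiener chaos and by $\mathcal I_\ell$ the multiple integral. Thus $\E\,\mathcal I_\ell(f)^2\le\ell!\|f\|^2$ for any tensor $f$, symmetric or not. The Wick product is $\wick{X_s^aX_t^b}=\mathcal I_{a+b}(X_s^{\otimes a}\otimes X_t^{\otimes b})$.

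We need five lemmas, which are proved at the end of this appendix. Let $\langle k\rangle$ be the distance from $k$ to $n\mathbb Z$, and set
\[
\bar w(k)=N^{\alpha-1}(1+\langle k\rangle/N)^{-1},\qquad\bar\rho(k)=(1+\langle k\rangle)^{-\alpha}.
\]

\begin{lemma}\label{l:ker}
\begin{itemize}
\item[(i)] $|w|\le C\bar w$, $|\rho|\le C\bar\rho$, and $\bar w*\bar w*\bar\rho\le CN^\alpha$, where $*$ is convolution on $\mathbb Z/n\mathbb Z$.
\item[(ii)] $w(k)=W(k)-W(k-1)$, where $|W(k)|\le CN^\alpha(1+\langle k\rangle/N)^{\alpha+\eps-1}$.
\item[(iii)] For each fixed even $u\in\V_\alpha$,
\[
\frac1n\sum_{t=1}^n\Big|\sum_{s=1}^nw(s-t)u(s-t)-S(\F u)\Big|\le Cm^{\eps-1}=o(m^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:gauss}
Let $Q_n=S(I_X)-\E S(I_X)$. Then $m\E Q_n^2\to1$ and $\sqrt mQ_n\dto N(0,1)$, and $\sqrt mQ_n$ is asymptotically independent of $(M_\ell/\|M_\ell\|_2)_{1\le\ell\le1/\alpha}$. Also, $m^{-1}\sum_j\nu_j^2I_X(\omega_j)/\phi_*(\omega_j)\to1$ in probability.
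\end{lemma}

\begin{lemma}\label{l:lin}
Let $\E Y_0^2<\infty$ and $c_1=1$, the case $Y=X$ included. Then $H_n^Y-H=-(\frac12+o(1))S(H;\phi_Y)\to0$, and $S(H_n^Y;\phi_Y)=0$ for large $n$. If $S(I_Y)=o_P(1)$, then
\[
\hH^Y-h_n=-\big(\tfrac12+o_P(1)\big)S(I_Y).
\]
\end{lemma}

\begin{lemma}\label{l:wick}
Fix $a,b\ge0$ with $\ell=a+b\ge1$.
\begin{itemize}
\item[(i)] If $a,b\ge1$ and $\ell\ge3$, then $\big\|n^{-1}\sum_{s,t}w(s-t)\wick{X_s^aX_t^b}\big\|_2=o(m^{-1/2})$.
\item[(ii)] Let $D_k=n^{-1}\sum_{t=1}^{n-k}\wick{X_{t+k}^aX_t^b}-(1-k/n)M_\ell$. For each fixed $u\in\V_\alpha$,
\[
\Big\|\sum_{k=1}^{n-1}w(k)u(k)D_k\Big\|_2\le Cm^{-1/2}N^{-\alpha/2}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:high}
If $\E Y_0=0$ and $\E Y_0^4<\infty$, then $\|\Pi_{>K}S(I_Y)\|_2^2\le CN^\alpha/n=o(m^{-1})$.
\end{lemma}

We first combine the lemmas into an expansion of the score.

\begin{proposition}\label{p:score}
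Let $g$ have any Hermite rank, with $\E Y_0=0$ and $\E Y_0^4<\infty$. Then
\[
\Big\|S(I_Y)-S(\phi_Y)-c_1^2Q_n-\sum_{1\le\ell\le1/\alpha}S(\Phi_\ell)M_\ell\Big\|_2=o(m^{-1/2}).
\]
\end{proposition}

\begin{proof}[{\bf Proof}]
In this proof, negligible means $o(m^{-1/2})$ in $L^2$. By Lemmas~\ref{l:ker}(iii) and~\ref{l:high}, both $\E S(I_Y)-S(\phi_Y)$ and $\Pi_{>K}S(I_Y)$ are negligible. For $s\neq t$ the product formula gives
\[
\Pi_\ell(Y_sY_t)=\sum_{a+b=\ell}\Big(\frac{c_ac_b}{a!\,b!}+\gamma_{a,b}(s-t)\Big)\wick{X_s^aX_t^b}
\]
when $g$ is a polynomial. The identity extends to our $g$, since polynomials are dense in $L^4$ of the Gaussian measure and $\rho_*<1$. Together with the definition of $\gamma_\ell(0)$, it yields for $1\le\ell\le K$
\begin{align*}
\Pi_\ell S(I_Y)={}&\sum_{a+b=\ell}\frac{c_ac_b}{a!\,b!}\,\frac1n\sum_{s,t}w(s-t)\wick{X_s^aX_t^b}
+\frac{M_\ell}n\sum_{s,t}w(s-t)\gamma_\ell(s-t)\\
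&+2\sum_{a+b=\ell}\sum_{k=1}^{n-1}w(k)\gamma_{a,b}(k)D_k ,
\end{align*}
where $D_k$ depends on $(a,b)$. As $c_0=0$, Lemma~\ref{l:wick}(i) shows that the first sum is negligible except for the term $a=b=1$, which is $c_1^2Q_n$. The last sum is negligible by Lemma~\ref{l:wick}(ii). The middle term is $S(\Phi_\ell)M_\ell$ up to a negligible error, by Lemma~\ref{l:ker}(iii). For $\ell>1/\alpha$ it is itself negligible, because $S(\Phi_\ell)=O(1)$ by (\ref{e:Sbound}) and $\|M_\ell\|_2=O(n^{-1/2})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{t:1}}]
Take $h_n=H_n^X$, so that $S(\phi)=0$ for large $n$. We have
\[
S(I_Y)=S(I_X)+\frac2n\sum_tL_tZ_t+S(I_Z),\qquad L_t=\sum_{s=1}^nw(s-t)X_s .
\]
Put $u_t=\E L_tX_t$. Lemma~\ref{l:ker} gives
\begin{equation}\label{e:row}
\E L_t^2\le CN^\alpha,\qquad\frac1n\sum_t|u_t|=o(m^{-1/2}).
\end{equation}
In particular $S(I_X)=Q_n+o(m^{-1/2})$. Write $Z^{J}_t=\sum_{j>J}c_j\He_j(X_t)/j!$.

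\paragraph{The cross term.} For fixed $j\ge2$,
\[
\frac1n\sum_tL_t\He_j(X_t)=\frac1n\sum_{s,t}w(s-t)\wick{X_sX_t^j}+\frac jn\sum_tu_t\He_{j-1}(X_t).
\]
This is $o_P(m^{-1/2})$ by Lemma~\ref{l:wick}(i) and (\ref{e:row}). It remains to treat $Z^K$.

Decompose $L_t=u_tX_t+l_t$, so that $l_t$ is independent of $X_t$ and $\E l_t^2\le CN^\alpha$. By (\ref{e:row}), $n^{-1}\sum_t u_tX_tZ_t^K$ is $o(m^{-1/2})$ in $L^1$. By independence, $l_tZ_t^K\in L^2$, and $l_t\He_j(X_t)$ belongs to the chaos of order $j+1$. Hence
\[
\E[l_sZ_s^Kl_tZ_t^K]=\sum_{j>K}\frac{c_j^2}{j!}\Big(\E[l_sl_t]\,\rho(s-t)^j+j\,\E[l_sX_t]\,\E[l_tX_s]\,\rho(s-t)^{j-1}\Big).
\]
The second term vanishes for $s=t$, and $\sup_{j>K}j\rho_*^{j-1-K}<\infty$. So the whole expression is bounded by $CN^\alpha|\rho(s-t)|^K$. As $K\alpha\ge2$, the second moment of $n^{-1}\sum_t l_tZ^K_t$ is $O(N^\alpha/n)=o(m^{-1})$. We conclude that $n^{-1}\sum_tL_tZ_t=o_P(m^{-1/2})$.

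\paragraph{The quadratic term.} Note that $B_n\asymp N^{\alpha-1}\Lambda_q(N)\ge N^{\alpha-1}$. Fix $J\ge\max(q,K)$ and apply Proposition~\ref{p:score} to $P=Z-Z^J$. This is a polynomial in $X$ with no Hermite coefficient of order below $q$. Let $\Phi_\ell^P$ be the corresponding functions.

In (\ref{e:gamma}) only powers $j\ge j_\ell=\max(1,q-\lfloor\ell/2\rfloor)$ occur. Since $\Lambda_{j_\ell}(N)\le N^{\ell\alpha/2}\Lambda_q(N)$, (\ref{e:Sbound}) gives $|S(\Phi_\ell^P)|\le CN^{\ell\alpha/2}B_n$. For $\ell\alpha<1$ it follows that
\[
\|S(\Phi^P_\ell)M_\ell\|_2\le Cm^{-\ell\alpha/2}B_n=o(B_n).
\]
For $\ell\alpha=1$ the bound is $Cm^{-1/2}B_n\sqrt{\log n}$. This is $o(B_n)$ when $m\ge\sqrt n$, and $o(m^{-1/2})$ when $m<\sqrt n$. Therefore $\|S(I_P)-\E S(I_P)\|_2=o(B_n+m^{-1/2})$.

Let $\sigma_J=\|Z^J_0\|_2$. The autocovariance of $Z^J$ is bounded by $\sigma_J^2|\rho|^K$. So $\E I_{Z^J}\le C\sigma_J^2$ and $\E S^+(I_{Z^J})\le C\sigma_J^2B_n$, with $C$ independent of $J$. Also $\E S^+(I_Z)\le CB_n$ by (\ref{e:Sbound}). From $|I_Z-I_P|\le2(I_ZI_{Z^J})^{1/2}+I_{Z^J}$ and the Cauchy--Schwarz inequality we obtain
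\[
\E|S(I_Z)-S(I_P)|\le C\sigma_JB_n .
\]
Letting $n\to\infty$ and then $J\to\infty$ gives $\E|S(I_Z)-\E S(I_Z)|=o(B_n+m^{-1/2})$. Finally, $\E S(I_Z)=2B_n(1+o(1))+o(m^{-1/2})$ by Lemma~\ref{l:ker}(iii), Proposition~\ref{p:spec} and (\ref{e:Sasym}).

\paragraph{Conclusion.} We have shown that $S(I_Y)=Q_n+2B_n+o_P(B_n+m^{-1/2})$. Lemma~\ref{l:lin}, applied to $X$ and to $Y$, gives
\[
\hH^X-H_n^X=-\frac{Q_n}2+o_P(m^{-1/2}),\qquad\hH^Y-H_n^X=-\frac{Q_n}2-B_n+o_P(B_n+m^{-1/2}).
\]
This proves (i). Under Assumption~\ref{a:2}, the identity $\sum_j\nu_j=0$ gives $S(H;\phi)=O(N^{-\beta})$. Hence $H_n^X-H=O(N^{-\beta})$, and (ii) follows from Lemma~\ref{l:gauss}.

Under either condition of (iii) we have $N^{-\beta}=o(B_n+m^{-1/2})$, which gives the two limits. By passing to subsequences, (\ref{e:clt}) is equivalent to $\sqrt mB_n\to0$, that is, to $m=o(m_1)$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{c:1}}]
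Here $q=3$, so $\theta=\min(2H-1,4-4H)\le2/3<\beta$ and Theorem~\ref{t:1}(iii) applies. It also shows that $(\hH^Y-H)/(m^{-1/2}+B_n)$ is tight and has no subsequence tending to zero in probability. The denominator is at least a constant times $m_1^{-1/2}$, and it has this order when $m\asymp m_1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{t:2}}]
Take $h_n=H_n^Y$, so that $S(\phi_Y)=0$. Proposition~\ref{p:score} shows that $S(I_Y)=o_P(1)$. Together with Lemmas~\ref{l:gauss} and~\ref{l:lin}, it gives the expansion, with $\xi_n=-\sqrt mQ_n+o_P(1)$.

Let $T_n=\sqrt m\sum_\ell\kappa_{n,\ell}M_\ell$. By orthogonality, the stated condition is $\|T_n\|_2\to0$, and this is clearly sufficient. For the converse we use hypercontractivity in the form $\|T_n\|_4\le C\|T_n\|_2$. If $\|T_n\|_2\to\infty$ along a subsequence, the Paley--Zygmund inequality shows that $T_n$ is not tight, so (\ref{e:cclt}) fails. If $\|T_n\|_2\to\tau\in(0,\infty)$ along a subsequence, then along a further one $(\xi_n,T_n)$ converges to an independent pair with variances $1$ and $\tau^2$. The limit in (\ref{e:cclt}) then has variance $1/4+\tau^2$.
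\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{c:2}}]
Keep $h_n=H_n^Y$. Since $S(\Phi_0)=S(\phi_Y)=0$, we may subtract a multiple of $\gamma_0$ from $\gamma_i$ without changing $\kappa_{n,i}$. Choose the multiple that removes the term linear in $\rho$. For $k\neq0$ the resulting sequence is
\[
\sum_{j\ge2}\eta_{i,j}\rho(k)^j,\qquad \eta_{i,j}=\frac1{j!}\,[\mu^i]\big(G^{(j)}(\mu)^2-c_j^2G'(\mu)^2\big),
\]
where $[\mu^i]$ extracts a Taylor coefficient. If $g$ is odd, then $\gamma_1\equiv0$, so $\kappa_{n,1}=0$, and $\eta_{2,2}=c_3^2/2$.

\paragraph{Part (i)} For $H<3/4$ the sum in Theorem~\ref{t:2} consists of its first term, which vanishes. For $H=3/4$, (\ref{e:taub}) and (\ref{e:Sasym}) give $|\kappa_{n,2}|\asymp N^{-1/2}\log N$. Hence $m\kappa_{n,2}^2\E M_2^2\asymp N^{-2}(\log N)^2\log n$.

\paragraph{Part (ii)} In each case $\eta_{\ell,2}=\eta$. This is immediate in (a) and (b). In (c) we have $G^{(j)}(\mu)=\sum_{0\le i\le\ell+1-j}\mu^i/i!$ for $j\ge1$. Therefore $\eta_{i,j}=0$ for $i+j<\ell+2$, and $\eta_{\ell,2}=-1/\ell!$. As $2\alpha<1$, (\ref{e:taub}) and (\ref{e:Sasym}) give $\kappa_{n,\ell}\sim\kappa N^{-\alpha}$.

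The other terms of the sum are $o_P(N^{-\alpha}n^{-\ell\alpha/2})$. For $i>\ell$ this follows from $\kappa_{n,i}=O(N^{-\alpha})$, which is (\ref{e:Sbound}). For $i<\ell$ only case (c) needs an argument. There (\ref{e:Sbound}) gives
\[
\|\kappa_{n,i}M_i\|_2\le CN^{-(\ell+1-i)\alpha}n^{-i\alpha/2}=CN^{-\alpha}n^{-\ell\alpha/2}\,(m/\sqrt n)^{(\ell-i)\alpha}.
\]
Since $\sqrt m\,N^{-\alpha}n^{-\ell\alpha/2}=(m/m_2)^{\alpha+1/2}$, both limits follow from Theorem~\ref{t:2}.
\end{proof}

\subsection*{Proofs of lemmas for Section~\ref{s:est}}

\begin{proof}[{\bf Proof of Lemma~\ref{l:ker}}]
(i) By (\ref{e:weights}), the maximum and the total variation of $(\psi_j)_{j\le m}$ are $O(N^{\alpha-1})$. The trivial bound and summation by parts then give $|w|\le C\bar w$. The bound on $\rho$ holds because $\langle k\rangle\le|k|$. Young's inequality with $p=4/(4-\alpha)>1$ gives
\begin{align*}
\bar w*\bar w*\bar\rho&\le\|\bar w\|_2^2\,\|\bar\rho1_{\langle k\rangle\le N}\|_1+\|\bar w\|_p^2\,\|\bar\rho1_{\langle k\rangle>N}\|_{2/\alpha}\\
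&\le CN^{2\alpha-2}\big(N\cdot N^{1-\alpha}+N^{2-\alpha/2}N^{-\alpha/2}\big)\le CN^\alpha .
\end{align*}

(ii) Take $W(k)=\mathrm{Im}\,m^{-1}\sum_jp_je^{ik\omega_j}$, where $p_j=\psi_je^{i\omega_j/2}/(2\sin(\omega_j/2))$. By (\ref{e:weights}),
\[
|p_j|+j|p_{j+1}-p_j|\le CN^\alpha(m/j)^{\alpha+\eps}.
\]
The triangle inequality gives $|W|\le CN^\alpha$. For $\langle k\rangle\neq0$, (\ref{e:abel}) at frequency $\pm2\pi\langle k\rangle/n$ gives $|W(k)|\le CN^\alpha(\langle k\rangle/N)^{\alpha+\eps-1}$.

(iii) We have $S(\F u)=\sum_{k\in\mathbb Z}w(k)u(k)$. So the expression inside the absolute value is $-\mathcal T(t)-\mathcal T(n+1-t)$, where $\mathcal T(t)=\sum_{k\ge t}w(k)u(k)$. Summation by parts and (ii) give
\[
\sum_{t=1}^n|\mathcal T(t)|\le CN^{1-\eps}\sum_{k\ge1}(1+\langle k\rangle)^{\alpha+\eps-1}k^{-\alpha}\min(1,n/k).
\]
In the last sum, the range $k\le n/2$ contributes $O(n^\eps)$. For $i\ge1$, the range $|k-in|\le n/2$ contributes $O(n^\eps i^{-1-\alpha})$. The total is $O(N^{1-\eps}n^\eps)=O(nm^{\eps-1})$.
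\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{l:gauss}}]
For $1\le|j|,|k|\le m$ let $z_j=(2\pi n\phi_*(\omega_j))^{-1/2}\sum_tX_te^{it\omega_j}$ and $\sigma_{jk}=\E z_j\bar z_k$. The sequence $\min(1,h/n)\rho(h)$, $h\ge0$, has total variation $O(n^{-\alpha})$. Hence $|\E I_X(\omega)-\phi(\omega)|\le Cn^{-\alpha}/|\omega|$, and $\sigma_{jj}=1+o(1)+O(|j|^{-\alpha})$ uniformly in $j$.

For $j\ne k$, summing geometric series along the diagonals $s-t=\pm h$ gives
\[
\sum_{s,t}\rho(s-t)e^{is\omega_j-it\omega_k}=2i\,\frac{\tilde\rho(\omega_k)-\tilde\rho(\omega_j)}{1-e^{-i(\omega_j-\omega_k)}},\qquad\tilde\rho(\omega)=\sum_{h=1}^{n-1}\rho(h)\sin h\omega .
\]
By symmetry we may take $j\ge|k|$. If $k\le j/2$, the bound $|\tilde\rho(\omega)|\le C|\omega|^{\alpha-1}$ gives
\[
|\sigma_{jk}|^2\le Cj^{-2}(j/|k|)^{1-\alpha}.
\]
If $j/2<k<j$, put $\Delta=\omega_j-\omega_k$. On $[\omega_k,\omega_j]$, the terms $h>1/\Delta$ of $\tilde\rho$ sum to $O(\Delta^\alpha/\omega_j)$ by (\ref{e:abel}). The sum of the other terms has derivative $O(\Delta^{\alpha-1}/\omega_j)$, because $h\rho(h)$ has variation $O(\Delta^{\alpha-1})$ on $0\le h\le1/\Delta$. Thus $|\tilde\rho(\omega_j)-\tilde\rho(\omega_k)|\le C\Delta^\alpha/\omega_j$, and
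\[
|\sigma_{jk}|^2\le C(j-k)^{-2}\big((j-k)/j\big)^{2\alpha}\le C(j-k)^{\alpha-2}j^{-\alpha}.
\]
Altogether $\sum_{j\ne k}|\sigma_{jk}|^2\le Cm^{1-\alpha}$. Since $\mathrm{Cov}(|z_j|^2,|z_k|^2)=|\sigma_{jk}|^2+|\sigma_{j,-k}|^2$,
\[
m\E Q_n^2=\frac1m\sum_{j=1}^mv_j^2\sigma_{jj}^2+O(m^{2\eps-\alpha})\to1 .
\]
The same computation with weights $\nu_j^2$ shows that $m^{-1}\sum_j\nu_j^2|z_j|^2$ has variance $O(1/m)$. Its mean tends to $1$, which proves the last assertion of the lemma.

For the joint limit we use the differential equation method of Nualart and Ortiz-Latorre (2008). See Nourdin and Rosi\'nski (2014) for the role of contractions in asymptotic independence. Write $\xi=\sqrt mQ_n=\mathcal I_2(A)$. As a symmetric operator on the Gaussian space, $A$ satisfies $\langle AV,V\rangle=m^{-1/2}\sum_{j=1}^mv_j|\E z_jV|^2$. Therefore
\[
\|A\|_{\rm op}\le Cm^{\eps-1/2}\|(\sigma_{jk})\|_{\rm op}\le Cm^{\eps-\alpha/2}\to0 .
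\]
With $\nabla$ the Malliavin derivative, it follows that $\frac12\|\nabla\xi\|^2=\E\xi^2+2\mathcal I_2(A^2)\to1$ in $L^2$.

Let $F_\ell=M_\ell/\|M_\ell\|_2=\mathcal I_\ell(f)$, where $1\le\ell\le1/\alpha$ and $f=(n\|M_\ell\|_2)^{-1}\sum_tX_t^{\otimes\ell}$. Then
\[
\langle\nabla\xi,\nabla F_\ell\rangle=2\ell\,\mathcal I_\ell(A\otimes_1f)+2\ell(\ell-1)\,\mathcal I_{\ell-2}(A\otimes_2f),
\]
and $\|A\otimes_1f\|\le\|A\|_{\rm op}\|f\|\to0$. The second term is present only if $\ell\ge2$, and then $\alpha\le1/2$. By (\ref{e:abel}), $|\E z_jX_t|^2\le C\omega_j^{\alpha-1}/n$ for $1\le t\le n$, so $|\langle AX_t,X_t\rangle|\le Cm^{-1/2}N^{-\alpha}$. Hence
\[
\|A\otimes_2f\|\le\frac{Cm^{-1/2}N^{-\alpha}n^{-(\ell-2)\alpha/2}}{\|M_\ell\|_2}=\frac{Cm^{\alpha-1/2}}{n^{\ell\alpha/2}\|M_\ell\|_2}\to0 .
\]
Indeed, the last denominator is bounded below, and it diverges when $\alpha=1/2$.

Now let $F$ be a fixed linear combination of the $F_\ell$, and let $\Theta(x)=\E e^{ix\xi+iF}$. Integration by parts gives, locally uniformly in $x$,
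\[
\Theta'(x)=-\tfrac12\E\big[\big(x\|\nabla\xi\|^2+\langle\nabla\xi,\nabla F\rangle\big)e^{ix\xi+iF}\big]=-x\Theta(x)+o(1).
\]
Thus $\Theta(x)=e^{-x^2/2}\Theta(0)+o(1)$, as required.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{l:lin}}]
By (\ref{e:abel}), $\E I_Z(\omega_j)\le C\Lambda_2(\pi/\omega_j)=o(\phi_*(\omega_j))$ uniformly in $j\le m$. The last assertion of Lemma~\ref{l:gauss} and the Cauchy--Schwarz inequality then give $\partial_hS(H;I_Y)\to2$ in probability. Also,
\[
\E\sup_{|h-H|\le1/4}|\partial_h^2S(h;I_Y)|\le\frac Cm\sum_j|\nu_j|^3e^{|\nu_j|/2}\le C .
\]
Choose $\tau_n\to0$ so slowly that $|h_n-H|+|S(I_Y)|=o_P(\tau_n)$. On $[H-\tau_n,H+\tau_n]$ we have $\partial_hS=2+o_P(1)$ uniformly. With probability tending to one, $S(\cdot\,;I_Y)$ therefore has a zero in this interval. By strict convexity of (\ref{e:crit}) this zero is $\hH^Y$, and the mean value theorem gives the claim.

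The same argument applies to $\phi_Y$, with $H$ in place of $h_n$. Here $S(H;\phi_Y)\to0$ because $\phi_Y\sim\phi_*$ and $\sum_j\nu_j=0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{l:wick}}]
(i) Consider the $n\times n$ matrices $\mathbf w=(w(s-t))$ and $R_j=(\rho(s-t)^j)$. The squared norm is at most $\ell!\,n^{-2}\Tr(\mathbf wR_a\mathbf wR_b)$. This trace is monotone in each of the positive semidefinite matrices $R_a$ and $R_b$.

For $j\ge2$, the function $\F(\rho^j)$ is $o(\phi)$ at the origin and bounded away from the origin. So $R_j\le\tau R_1+C_\tau\Id$ for every $\tau>0$. By Lemmas~\ref{l:gauss} and~\ref{l:ker}(i),
\[
\Tr(\mathbf wR_1\mathbf wR_1)=\tfrac12n^2\E Q_n^2\le CnN,\qquad\Tr(\mathbf wR_1\mathbf w)+\Tr(\mathbf w^2)\le CnN^\alpha .
\]
Since $\max(a,b)\ge2$, for $\tau\le1$ the squared norm is at most $(C\tau+C'_\tau N^{\alpha-1})/m$. Let $n\to\infty$ and then $\tau\to0$.

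(ii) Put $p=(1-\alpha)/2<1/2$. We have $D_0=D_n=0$, and we claim that
\begin{equation}\label{e:holder}
\|D_{k+h}-D_k\|_2\le Cn^{-1/2}h^p,\qquad0\le k<k+h\le n .
\end{equation}
Indeed,
\[
n(D_{k+h}-D_k)=\sum_{t=1}^{n-k-h}\big(\wick{X_{t+k+h}^aX_t^b}-\wick{X_{t+k}^aX_t^b}\big)-\sum_{t=n-k-h+1}^{n-k}\wick{X_{t+k}^aX_t^b}+hM_\ell .
\]
We bound second moments by the norms of the unsymmetrized tensors. For the first sum this gives
\[
Cn\sum_{d\in\mathbb Z}|2\rho(d)^a-\rho(d+h)^a-\rho(d-h)^a|\le Cn\sum_{d\in\mathbb Z}|\rho(d+h)-\rho(d)|\le Cnh^{1-\alpha},
\]
where we split at $|d|=2h$ and use $\rho\in\V_\alpha$. The other two terms give $Ch^{2-\alpha}$ and $Ch^2n^{-\alpha}$, both at most $Cnh^{1-\alpha}$. This proves (\ref{e:holder}).

It suffices to bound the sum over $k\le n/2$. The other half takes the same form after the substitution $k\mapsto n-k$, because $w(n-k)=w(k)$, $D_n=0$, and $u(n-k)$ obeys the bounds of $\V_\alpha$ for $k\le n/2$, uniformly in $n$.

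The terms $k\le N$ contribute $O(n^{-1/2}N^p)$, since $\sum_{1\le k\le N}|w(k)u(k)|\le C$. For $x=1,2,4,\ldots$ consider the range $xN<k\le\min(2xN,n/2)$. By Lemma~\ref{l:ker}(i), the sum of $|wu|$ over this range is $O(x^{-\alpha})$. By Lemma~\ref{l:ker}(ii) and summation by parts, the sum of $wu$ over any subinterval of it is $O(x^{\eps-1})$.

Cut the range into $O(x^{1-\alpha})$ blocks of length at most $x^\alpha N$, and replace $D_k$ by its value at the first point of its block. By (\ref{e:holder}), the error is at most $Cn^{-1/2}x^{-\alpha}(x^\alpha N)^p$. Summation by parts over the blocks bounds the new sum by
\[
Cn^{-1/2}x^{\eps-1}\big((xN)^p+x^{1-\alpha}(x^\alpha N)^p\big).
\]
Both bounds are $O(n^{-1/2}N^px^{\eps-\alpha/2})$, which is summable over dyadic $x$. Finally, $n^{-1/2}N^p=m^{-1/2}N^{-\alpha/2}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{l:high}}]
We use the classical device of interpolating Gaussian covariances. All derivatives fall on the density, so $g$ needs no regularity.

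\paragraph{Step 1: nondegeneracy.} There is $\zeta>0$ such that the correlation matrix of any four or fewer distinct $X_t$ is at least $\zeta\Id$. Indeed, each such matrix is nonsingular because $\phi>0$ near the origin. Any sequence of them has a subsequence along which each difference of indices is constant or diverges. The limit is then block diagonal with nonsingular blocks.

\paragraph{Step 2: smooth dependence on the correlations.} Let $k_1,\ldots,k_p$, $p\ge2$, be positive integers with sum $4$. Let $\Psi(\Sigma)=\E\prod_ig(V_i)^{k_i}$, where $V\sim N(0,\Sigma)$. We claim that each derivative of $\Psi$ in the off-diagonal entries is bounded on the set of correlation matrices $\Sigma\ge(\zeta/2)\Id$.

Let $\Omega=\mathrm{diag}(k_i/4)$. The matrix $\Omega^{1/2}\Sigma\Omega^{1/2}$ has trace one and eigenvalues at least $\zeta/8$. Its eigenvalues are therefore at most $1-\zeta/8$, and so $\Sigma^{-1}\ge(1+\zeta/8)\Omega$. A derivative of the density is the density times a polynomial with bounded coefficients. It is thus at most $C\prod_i\exp(-(1+\zeta/16)k_ix_i^2/8)$ in absolute value. The claim follows because, by H\"older's inequality,
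\[
\int\big(g(x)^4e^{-x^2/2}\big)^{k_i/4}e^{-\zeta k_ix^2/128}\,dx<\infty .
\]

\paragraph{Step 3: a covariance bound.} Let $\mathcal C=\E[\Pi_{>K}(Y_sY_t)\,\Pi_{>K}(Y_{s'}Y_{t'})]$. Label the indices so that $d=|s-s'|$ is the smallest distance between $\{s,t\}$ and $\{s',t'\}$, and put $d'=|t-t'|$. We show that
\begin{equation}\label{e:four}
|\mathcal C|\le C(1+d)^{-2}(1+d')^{-\alpha}.
\end{equation}
Let $X^\tau=\tau X+(1-\tau^2)^{1/2}\tilde X$, where $\tilde X$ is an independent copy of $X$, and set
\[
F(\tau)=\E\big[g(X_s)g(X_t)g(X^\tau_{s'})g(X^\tau_{t'})\big].
\]
By Mehler's formula, $F(\tau)=\sum_\ell\tau^\ell\,\E[\Pi_\ell(Y_sY_t)\Pi_\ell(Y_{s'}Y_{t'})]$. Hence
\[
\mathcal C=F(1)-\sum_{\ell\le K}F^{(\ell)}(0)/\ell! .
\]
We merge the first two factors if $s=t$, and the last two if $s'=t'$. Then $F(\tau)=\Psi(\Sigma_\tau)$ with $\Sigma_\tau=\tau\Sigma_1+(1-\tau)\Sigma_0$. By Step 1, the bounds of Step 2 apply for $\tau\le1/2$, and for all $\tau\le1$ if $d>0$. Each derivative in $\tau$ produces a correlation between the two pairs, which is $O((1+d)^{-\alpha})$.

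Suppose first that $d'\le6d$. If $d=0$, then (\ref{e:four}) follows from $|\mathcal C|\le\E Y_0^4$. If $d>0$, Taylor's formula gives $|\mathcal C|\le C(1+d)^{-(K+1)\alpha}$, which suffices because $K\alpha\ge2$.

Suppose now that $d'>6d$. Since $|t-s|+|t'-s'|\ge d'-d$, we may assume by symmetry that $|t'-s'|\ge(d'-d)/2$. Then $t'$ is at distance at least $d'/4>0$ from each of $s,t,s'$. Multiply the correlations between the coordinate $t'$ and the other coordinates by $\sigma\in[0,1]$. This preserves lower bounds on the eigenvalues, and it defines a function $F(\tau,\sigma)$. As $g$ is centered, $F(\tau,0)=0$. If $d>0$, it follows that
\[
|\mathcal C|\le\sup_{\tau,\sigma}|\partial_\sigma\partial_\tau^{K+1}F(\tau,\sigma)|\le C(1+d)^{-K\alpha}(1+d')^{-\alpha}.
\]
Indeed, each term of this derivative contains one correlation involving $t'$ and at least $K$ further correlations between the pairs. If $d=0$, the same argument at $\tau=0$ bounds each $F^{(\ell)}(0)$, $\ell\le K$, by $C(1+d')^{-\alpha}$. For $F(1)=\E[Y_sY_tY_{s'}Y_{t'}]$ we merge all equal indices and interpolate in $\sigma$ alone, which gives the same bound. This proves (\ref{e:four}).

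\paragraph{Step 4: summation.} The four possible labelings give equal bounds, since $\bar w$ is even. By (\ref{e:four}) and Lemma~\ref{l:ker}(i),
\[
\|\Pi_{>K}S(I_Y)\|_2^2\le\frac C{n^2}\sum_{s,s'}(1+|s-s'|)^{-2}\,(\bar w*\bar w*\bar\rho)(s-s')\le\frac{CN^\alpha}n .\qedhere
\]
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arteche, J. (2004). Gaussian semiparametric estimation in long memory in stochastic volatility and signal plus noise models. \emph{J. Econometrics} 119.

Bai, S. and Taqqu, M.S. (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33; arXiv:1610.00690.

Clausel, M., Roueff, F. and Taqqu, M.S. (2015). Large scale reduction principle and application to hypothesis testing. \emph{Electron. J. Stat.} 9; arXiv:1407.5871.

Clausel, M., Roueff, F., Taqqu, M.S. and Tudor, C.A. (2013). High order chaotic limits of wavelet scalograms under long-range dependence. \emph{ALEA} 10; arXiv:1201.4831.

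Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. \emph{J. Time Ser. Anal.} 27.

Deo, R.S. and Hurvich, C.M. (2001). On the log periodogram regression estimator of the memory parameter in long memory stochastic volatility models. \emph{Econometric Theory} 17.

Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50.

Giraitis, L. and Taqqu, M.S. (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. \emph{Ann. Statist.} 27.

Hurvich, C.M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. \emph{Econometrica} 73.

K\"unsch, H.R. (1987). Statistical aspects of self-similar processes. \emph{Proc. First World Congress of the Bernoulli Society}, vol.~1.

La Spada, G. and Lillo, F. (2011). The effect of round-off error on long memory processes. arXiv:1107.4476.

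Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42.

Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118.

Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23.

Shao, X. and Wu, W.B. (2007). Local Whittle estimation of fractional integration for nonlinear processes. \emph{Econometric Theory} 23.

Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\par}

\end{document}
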